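\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\conn}{\leftrightarrow}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{The cost of padding bipartite matchings to perfect matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matchings in a bipartite graph, and permanents of rectangular matrices, are commonly reduced to bipartite perfect matchings by padding the graph with dummy nodes. The padding used by Huber and Law has linearly many nodes but quadratically many edges. Here it is shown to be optimal, up to a constant factor, for the product of these two sizes. There are graphs with $O(n)$ nodes and edges for which every exact reduction that adds nodes and edges, stays bipartite, and uses positive weights has $\#V \cdot \#E = \Omega(n^3)$. Such a reduction always needs $\Omega(n^{3/2})$ edges, and it needs $\Omega(n^2)$ edges when it has $O(n)$ nodes. Allowing a small error changes the exponent. Among bipartite gadgets with $O(n)$ nodes that select half of $n$ terminals uniformly, up to a sufficiently small fixed total variation error, the least number of edges is $\Theta(n^{3/2})$.
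\end{abstract}

\section{Introduction}

Sampling algorithms are often transferred from one distribution to another by a reduction, and the size of the new instance then determines the running time. A frequent target is the distribution of weighted perfect matchings in a bipartite graph, for which Jerrum, Sinclair and Vigoda~\cite{jsv} gave a polynomial time approximate sampler.

Huber and Law~\cite{huberlaw} presented four sampling reductions. Two of them take the Ising model to matchings or perfect matchings, and have linear size. The other two start from perfect matchings of an unbalanced bipartite graph and from all matchings of a bipartite graph, and end at perfect matchings of a balanced bipartite graph. Both attach a complete bipartite graph, so that a sparse input becomes a dense one. This device is a standard one for permanents (see~\cite{friedlandlevy,gurvitss}).

There are two reasons to expect that a sparse graph could do the same job. If only the existence of a completion matters, then the superconcentrators of Valiant~\cite{valiant} and Pippenger~\cite{pippenger} give linear size. If the new graph need not be bipartite, then the unmatched nodes can be absorbed by a chain of parity gadgets of the kind introduced by Fisher~\cite{fisher}, again in linear size.

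Earlier lower bounds do not decide the question. McQuillan~\cite{mcquillan} and Cai and Liu~\cite{cailiu} studied which functions have nonnegative matching gadgets at all, whereas the function needed here certainly has one. Grochow~\cite{grochow} obtained size bounds for nonnegative reductions to the permanent from Newton polytopes. That method depends only on the support of the distribution, and superconcentrators already give the correct support.

This paper proves that no sparse replacement exists. All graphs below are bipartite and all weights are positive.
\begin{itemize}
\item A gadget that selects $k$ of $n$ terminals exactly uniformly has $\#V \cdot \#E = \Omega(n^2 \min\{k,n-k\})$. This order is attained for all $0<k<n$ (Theorem~\ref{THM:exact}).
\item For $k = n/2$, gadgets with $O(n)$ nodes and a sufficiently small fixed total variation error need $\Omega(n^{3/2})$ edges. This order is also attained (Theorems~\ref{THM:sparse} and~\ref{THM:approx}).
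\item There are graphs of size $O(n)$ on which any exact reduction by adding nodes and edges, for either of the two problems above, has $\#V \cdot \#E = \Omega(n^3)$. The reduction may be tailored to the graph and may reweight its edges (Theorem~\ref{THM:padding}).
\end{itemize}
So the two bipartite reductions of~\cite{huberlaw} have optimal worst case order for $\#V \cdot \#E$ within this class. In matrix terms, making a sparse rectangular permanent square by nonnegative padding of linear dimension can force a constant fraction of the entries to be nonzero.

Section~\ref{SEC:models} sets up the models and states the results on polynomials that will be needed. Section~\ref{SEC:exact} treats exact gadgets, and Section~\ref{SEC:approx} treats approximate ones. Section~\ref{SEC:consequences} returns to reductions and records what is left open. One root estimate is deferred to the appendix.

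\section{The models}
\label{SEC:models}

Each edge $e$ has a weight $\lambda(e) > 0$, and a matching $M$ has weight $\lambda(M) = \prod_{e \in M} \lambda(e)$. A draw from a family of matchings always means a draw with probability proportional to weight.

\paragraph{Paddings}
Let $G = (V_1 \sqcup V_2, E_G)$ be bipartite with $\#V_1 \leq \#V_2$. There are two target families: the matchings that cover $V_1$, and all matchings. A {\em padding} of $G$ for one of these targets is a weighted bipartite graph $G'$ that contains $G$ as a subgraph, such that if $M$ is drawn from the perfect matchings of $G'$, then $M \cap E_G$ is a draw from the target. The edges of $G$ may have different weights in $G'$.

\paragraph{Gadgets}
Let $H = (V,E)$ be a weighted bipartite graph whose sides are called black and white. Fix a set $T$ of $n$ black nodes, the {\em terminals}. A {\em configuration} is a matching that covers every node outside $T$, and it is assumed that one exists. Counting colors shows that all configurations cover the same number $k$ of terminals. Call $H$ an {\em $(n,k)$-gadget}.

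Let $\pi$ be the distribution of a draw $M$ from the configurations, and let $X_i$ be the indicator that $M$ covers terminal $i$. For a $k$-subset $S$ of $T$, let $g(S)$ be the total weight of the configurations whose set of covered terminals is $S$. The gadget is {\em exact} if $g$ is constant. It has {\em error at most $\epsilon$} if the distribution proportional to $g$ is within total variation distance $\epsilon$ of uniform on the $k$-subsets.

The complete bipartite graph $K_{k,n}$ is exact, with $g(S) = k!$. Identifying its terminals with $V_2$, for $k = \#V_2 - \#V_1$, gives the padding of~\cite{huberlaw} for the first target. For the second target, that paper first attaches a pendant edge to each node of $V_1$.

\paragraph{Two draws}
Let $M$ and $M'$ be independent draws from $\pi$, and put $\delta_i = X_i - X_i'$. The symmetric difference of $M$ and $M'$ consists of disjoint alternating cycles and paths. The ends of the paths are the terminals with $\delta_i \neq 0$. Write $i \conn j$ when $i$ and $j$ are the two ends of one path. The next lemma is the classical switching argument for the double dimer model (see~\cite{heilmannlieb,kenyonwilson,mcquillan}).

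\begin{lem}
\label{LEM:switch}
In any gadget, condition on the multiset union of $M$ and $M'$. For each path, with ends $i$ and $j$, the value $\delta_i = -\delta_j$ is a uniform sign, and these signs are independent over the paths. In particular, $\prob(i \conn j) = -2\cov(X_i,X_j)$ for $i \neq j$.
\end{lem}

\begin{proof}
Exchanging $M$ and $M'$ along any component gives two configurations with the same union and the same product of weights. Both ends of a path are black, so its first and last edges lie in different matchings. This proves the first claim. The second follows from $2\cov(X_i,X_j) = \mean[\delta_i\delta_j]$.
\end{proof}

\subsection{Results on roots of polynomials}

A polynomial is {\em stable} if it does not vanish when all its variables have positive imaginary part. Setting a variable to a real number, or setting two variables equal, gives a polynomial that is stable or identically zero. A real stable polynomial in one variable has only real roots. See~\cite{wagner} for these facts. Four further published results will be used.

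\begin{itemize}
\item[(R1)] (Heilmann and Lieb~\cite{heilmannlieb}.) In a graph with positive edge weights, the sum over all matchings $\sum_M \lambda(M) \prod_{u \text{ uncovered}} z_u$ is nonzero when every $z_u$ has positive real part.
\item[(R2)] (Lieb and Sokal~\cite{liebsokal}; see~\cite[Lemma 3.2]{wagner}.) If $f_0(z) + y f_1(z)$ is stable in $(z_1,\ldots,z_a,y)$ and has degree at most one in $z_i$, then $f_0 - \partial f_1/\partial z_i$ is stable or zero.
\item[(R3)] (Common interlacing~\cite{dedieu}; see~\cite{mss1}.) Let two monic polynomials of equal degree have roots $r_1 \geq r_2 \geq \cdots$ and $s_1 \geq s_2 \geq \cdots$. If all their convex combinations have only real roots, then $r_{m+1} \leq s_m$ and $s_{m+1} \leq r_m$ for all $m$.
\item[(R4)] (Walsh~\cite{walsh}; see~\cite[Theorem 1.2]{mss2}.) Suppose $\sum_i \binom{a}{i} b_i z^{a-i}$ and $\sum_j \binom{a}{j} c_j z^{a-j}$ are monic of degree $a$ with only real roots. Then
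\[
\sum_{i+j \leq a} \frac{a!}{i!\,j!\,(a-i-j)!}\, b_i c_j z^{a-i-j}
\]
has only real roots, and its largest root is at most the sum of their largest roots.
\end{itemize}

\section{Lower bound for exact gadgets}
\label{SEC:exact}

Throughout this section $H$ is an exact $(n,k)$-gadget with $0 < k < n$. Set
\[
\sigma^2 = \operatorname{Var}(X_i) = \frac{k(n-k)}{n^2}, \qquad
\eta = -\cov(X_i,X_j) = \frac{\sigma^2}{n-1} \quad (i \neq j).
\]
For a terminal $i$, an edge $e$ and a node $u$, let
\[
\phi_i(e) = \cov(X_i,\ind(e \in M)), \qquad
\psi_i(u) = \sum_{e \ni u} |\phi_i(e)|.
\]
With the edges oriented from black to white, $\phi_i$ is a flow of value $\sigma^2$ from $i$ to the other terminals. The plan is to show that a node can carry only a small total amount of these flows, apart from one of them.

Fix a node $u$ and a vector $c = (c_e)_{e \ni u}$ with entries in $[-1,1]$. Define
\[
F_c(M) = \frac14 \sum_{e \ni u} c_e\,[\ind(e \in M) - \prob(e \in M)], \qquad
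\langle c,\phi_i \rangle = \sum_{e \ni u} c_e \phi_i(e).
\]
Then $\mean F_c = 0$, $|F_c| \leq 1/2$, and $\langle c,\phi_i\rangle = 4\mean[X_i F_c]$.

\paragraph{Two flows at one node}
The first bound comes directly from switching.

\begin{lem}
\label{LEM:two}
For every node $u$ and distinct terminals $i$ and $j$, $\psi_i(u)\psi_j(u) \leq 20\eta$.
\end{lem}

\begin{proof}
Write $F = F_c(M)$ and $F' = F_c(M')$. The product $FF'$ is determined by the union of $M$ and $M'$. Since $\mean F = 0$, Lemma~\ref{LEM:switch} gives
\[
2\mean[X_iF]\,\mean[X_jF] = -\mean[\delta_i\delta_j FF'] = \mean[\ind(i \conn j) FF'].
\]
The right side is at most $\eta/2$ in absolute value. So $B(c) := \langle c,\phi_i\rangle\langle c,\phi_j\rangle$ satisfies $|B(c)| \leq 4\eta$ for every $c$.

Now take $c_e = \sgn \phi_i(e)$ and $c'_e = \sgn \phi_j(e)$. Then
\[
\psi_i(u)\psi_j(u) + \langle c',\phi_i\rangle\langle c,\phi_j\rangle
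= 2B\Big(\frac{c+c'}{2}\Big) - 2B\Big(\frac{c-c'}{2}\Big) \leq 16\eta.
\]
The second term on the left has absolute value at most $\psi_i(u)|\langle c,\phi_j\rangle| = |B(c)| \leq 4\eta$.
\end{proof}

\paragraph{Many flows at one node}
Lemma~\ref{LEM:two} would allow $a$ terminals to send about $\sqrt{\eta}$ each through $u$. The next step improves the total from order $a\sqrt{\eta}$ to order $\sqrt{a\eta} + a/n$. Roughly, a larger total would let a change of weights at $u$ pull one root of a certain polynomial far from the others, as in spiked random matrices~\cite{bbp}. This would make a rare event far more likely, which a bounded change of weights cannot do.

Let $A \subseteq T$ have size $a \geq 1$. Let $\mu$ and $\nu$ be the distributions on configurations given by any two positive weightings of $H$. With $X$ taken from $\mu$ and $X'$ independently from $\nu$, put
\[
q_{\mu,\nu}(z) = \mean \prod_{i \in A} (z + X_i - X_i').
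\]

\begin{lem}
\label{LEM:real}
The polynomials $q_{\mu,\nu}(z)$ and $\mean \prod_{i \in A}(z - X_i')$ have only real roots.
\end{lem}

\begin{proof}
In (R1), let $z_u$ tend to $0$ for all $u \notin T$. By Hurwitz's theorem, the limit still has no zeros with all real parts positive. It is homogeneous, so the same holds for every open half plane bounded by a line through $0$. Substituting $z_i = 1/y_i$ and then setting $y_i = 1$ outside $A$ shows that $f_\mu(y) = \mean \prod_{i \in A} y_i^{X_i}$ is stable. The same holds for $f_\nu$.

The map $z \mapsto 1 - 1/z$ preserves the upper half plane. Hence
\[
P(z) = \mean \prod_{i \in A}(z_i - X_i') = f_\nu\big((1 - 1/z_i)_{i \in A}\big) \prod_{i \in A} z_i
\]
is stable. Since $f_\mu$ is real, $f_\mu((1-y_i)_{i \in A})P(z)$ is stable too. Apply (R2) once for each $i \in A$, replacing $y_i$ by $-\partial/\partial z_i$. As $P$ has degree one in each variable, the result is $\mean P((z_i + X_i)_{i \in A})$, which is not zero. Setting all $z_i$ equal in this polynomial and in $P$ finishes the proof.
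\end{proof}

For $\mu = \nu = \pi$, exactness determines the polynomial. The following estimate is proved in the appendix.

\begin{lem}
\label{LEM:root}
Every root of $q_{\pi,\pi}$ is at most $\rho_a := 24a/n + 6\sqrt{a\eta}$.
\end{lem}

\begin{lem}
\label{LEM:many}
For every node $u$, every $c$ with entries in $[-1,1]$, and every $A \subseteq T$ of size $a$,
\[
\Big| \sum_{i \in A} \langle c,\phi_i\rangle \Big|
\leq 24\rho_a + \Big( \sum_{i \in A} \psi_i(u)^2 \Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Write $F = F_c$. For $s \in [-1,1]$, the distribution $(1+sF)\pi$ comes from a positive weighting of $H$, because $F$ depends only on which edge, if any, covers $u$. Let $\nu = (1+F)\pi$.

The polynomial $q_{\mu,\nu}$ is linear in each subscript. So by Lemma~\ref{LEM:real}, (R3) applies to the pair $q_{\pi,\pi}, q_{\nu,\pi}$ and to the pair $q_{\nu,\pi}, q_{\nu,\nu}$. List the squares of the positive roots of $q_{\pi,\pi}$ as $\alpha_1 \geq \alpha_2 \geq \cdots$, and those of $q_{\nu,\nu}$ as $\beta_1 \geq \beta_2 \geq \cdots$. Continue both lists with zeros. The two uses of (R3) give
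\begin{equation}
\label{EQN:interlace}
\alpha_{m+2} \leq \beta_m, \qquad \beta_{m+2} \leq \alpha_m \qquad (m \geq 1).
\end{equation}

Let $R$ be the number of paths with both ends in $A$. A subscript on $\mean$ will indicate the common distribution of the two draws. By Lemma~\ref{LEM:switch}, the conditional mean of $\prod_{i \in A}(1 + \sqrt{-1}\,t\delta_i)$ given the union is $(1+t^2)^R$. The roots of $q_{\pi,\pi}$ and of $q_{\nu,\nu}$ are symmetric about $0$, since $\delta$ and $-\delta$ have the same law. Therefore
\begin{equation}
\label{EQN:product}
\mean_\pi (1+t^2)^R = \prod_m (1 + t^2\alpha_m), \qquad
\mean_\nu (1+t^2)^R = \prod_m (1 + t^2\beta_m).
\end{equation}

Because $\nu \leq (3/2)\pi$, the second product is at most $9/4$ times the first for real $t$. By (\ref{EQN:interlace}), $\prod_{m \geq 2}(1+t^2\beta_m) \geq \prod_{m \geq 4}(1+t^2\alpha_m)$. Cancelling gives
\[
1 + t^2\beta_1 \leq \tfrac94 (1 + t^2\alpha_1)^3.
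\]
Taking $t = 1/\rho_a$ and using Lemma~\ref{LEM:root} yields $\beta_1 \leq 17\rho_a^2$. The coefficients of $t^2$ in (\ref{EQN:product}), together with (\ref{EQN:interlace}), now give
\[
\mean_\nu R - \mean_\pi R = \sum_m \beta_m - \sum_m \alpha_m \leq \beta_1 + \beta_2 \leq 34\rho_a^2.
\]
The same bound holds for $(1-F)\pi$ in place of $\nu$.

By Lemma~\ref{LEM:switch}, the mean of $R$ under any weighting is $-\sum \cov(X_i,X_j)$, summed over ordered pairs of distinct elements of $A$. The average of $\cov(X_i,X_j)$ under $(1+F)\pi$ and $(1-F)\pi$ is $\cov_\pi(X_i,X_j) - \mean[X_iF]\mean[X_jF]$. Averaging the two bounds therefore shows that
\[
\Big(\sum_{i \in A} \mean[X_iF]\Big)^2 - \sum_{i \in A} \mean[X_iF]^2 \leq 34\rho_a^2.
\]
Multiply by $16$, and use $|\langle c,\phi_i\rangle| \leq \psi_i(u)$ and $16 \cdot 34 < 24^2$.
\end{proof}

\paragraph{Counting nodes and edges}
It remains to divide the nodes among the terminals and add up the flow that leaves each part.

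\begin{thm}
\label{THM:exact}
Let $0 < k < n$ and $\kappa = \min\{k,n-k\}$. Every exact $(n,k)$-gadget satisfies
\[
\#V \cdot \#E \geq 10^{-7} n^2\kappa, \qquad \#E \geq 2 \cdot 10^{-4}\, n\sqrt{\kappa}.
\]
There is an exact $(n,k)$-gadget with $\#V \leq 3n$ and $\#E \leq 2n\kappa$.
\end{thm}

\begin{proof}
Give each node $u$ an owner $o(u) \in T$. A terminal owns itself, and any other node is owned by a terminal $i$ that maximizes $\psi_i(u)$. Then
\begin{equation}
\label{EQN:small}
\psi_i(u) \leq 40\sqrt{\eta} \qquad \text{whenever } i \neq o(u).
\end{equation}
For $u \notin T$ this is immediate from Lemma~\ref{LEM:two}. For $u \in T$, note that $\psi_u(u) \geq \sigma^2$ and $(n-1)\sigma^2 \geq 1/4$. The same lemma then gives $\psi_i(u) \leq 20\eta/\sigma^2 \leq 40\sqrt{\eta}$.

Let $C_i$ be the set of nodes owned by $i$. For $u \notin C_i$, let $f_i(u)$ be the sum of $\phi_i(e)$ over the edges from $u$ to $C_i$. The sum of $\phi_i$ over the edges at a node is $\sigma^2$ at $i$, and is $0$ at every other node of $C_i$, since those nodes are always covered. Add these equations over the black nodes of $C_i$ and subtract them over the white nodes. Edges inside $C_i$ cancel, so
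\begin{equation}
\label{EQN:cut}
\sigma^2 \leq \sum_{u \notin C_i} |f_i(u)|.
\end{equation}

Fix a node $u$ of degree $d$. Let $A_u$ be the set of owners of its neighbors, with $o(u)$ removed, so that $\#A_u \leq d$. Choose independent uniform signs $\xi_i$ for $i \in A_u$. Put $c_e = \xi_i \sgn f_i(u)$ if $e$ joins $u$ to $C_i$ with $i \in A_u$, and put $c_e = 0$ otherwise. The mean over the signs of $\sum_{i \in A_u} \xi_i \langle c,\phi_i\rangle$ is $\sum_{i \in A_u}|f_i(u)|$.

For each choice of signs, apply Lemma~\ref{LEM:many} and (\ref{EQN:small}) to the two sets $\{i:\xi_i = 1\}$ and $\{i:\xi_i = -1\}$. This gives
\[
\sum_{i \in A_u} |f_i(u)| \leq 2\big(24\rho_d + 40\sqrt{d\eta}\big) = 1152\,\frac{d}{n} + 368\sqrt{d\eta}.
\]
Sum over $u$, and use (\ref{EQN:cut}), the Cauchy--Schwarz inequality and $\eta \leq 2\sigma^2/n$:
\[
n\sigma^2 \leq 2304\,\frac{\#E}{n} + 736\sqrt{\frac{\sigma^2\,\#V \cdot \#E}{n}}.
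\]
One of the terms on the right is at least $n\sigma^2/2$. Since $\#V \geq n$, either case implies $\#V \cdot \#E \geq n^3\sigma^2/1472^2$. The first bound follows from $n\sigma^2 \geq \kappa/2$. An exact gadget has no isolated nodes, so $\#V \leq 2\#E$, and the second bound follows from the first.

For the construction, use $K_{k,n}$ when $k \leq n/2$. Otherwise give each terminal a private white neighbor, and join all these neighbors to $n-k$ new black nodes. With unit weights, $g(S) = (n-k)!$ for every $S$.
\end{proof}

\section{Approximate gadgets}
\label{SEC:approx}

In this section $n = 2k$.

\paragraph{A sparser gadget}
Once an error is allowed, most edges of $K_{k,n}$ can be dropped. The proof is a second moment calculation in the pairing model, of the kind used for perfect matchings by Bollob\'as and McKay~\cite{bollobasmckay}.

\begin{thm}
\label{THM:sparse}
For every $k \geq 1$ and $\epsilon \in (0,1)$, there is a $(2k,k)$-gadget with error at most $\epsilon$ that has $3k$ nodes and at most $2k\lceil 4\sqrt{k}/\epsilon\rceil$ edges.
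\end{thm}

\begin{proof}
Let $d = \lceil 4\sqrt{k}/\epsilon \rceil$. Give $d$ stubs to each terminal and $2d$ stubs to each of $k$ white nodes. Pair the $2kd$ black stubs with the white stubs uniformly at random. Each pair is an edge of weight $1$. Parallel edges can be merged at the end by adding their weights.

Let $S$ and $S'$ be $k$-subsets of $T$ with $s$ common elements, and write $(x)_j$ for the falling factorial. Count pairs of matchings by the number $j$ of edges they share. Away from shared edges, the two matchings must use different stubs. Hence
\[
\mean[g(S)g(S')] = \sum_{j=0}^s \binom{s}{j}
\frac{(k)_j\,(2d^2)^j\,((k-j)!)^2\,[2d(2d-1)]^{k-j}\,[d(d-1)]^{s-j}\,d^{2(k-s)}}{(2kd)_{2k-j}}.
\]
Up to a positive factor that does not depend on $s$, this equals
\[
Q(s) = \sum_{j=0}^s \binom{s}{j} d^{-j}(1 - 1/d)^{s-j} \prod_{\ell=1}^j b_\ell,
\qquad b_\ell = \frac{2k(d-1) + \ell}{(2d-1)(k-\ell+1)}.
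\]
Here $1 - 1/(2d-1) \leq b_\ell \leq k/(k-\ell+1)$. With $x = k/d^2 \leq 1/16$, these bounds give
\[
Q(s) \geq \Big(1 - \frac{1}{d(2d-1)}\Big)^s \geq 1 - x, \qquad
Q(k) \leq (1 - 1/d)^k e^{k/(d-1)} \leq e^{2x}.
\]
So $Q(k) \leq (1+4x)Q(s)$ for all $s$.

Let a bar denote the average over $S$. Then $\mean\,\overline{g^2} \leq (1+4x)\mean\,\bar g^2$, so some pairing has $\bar g > 0$ and $\overline{g^2} \leq (1+4x)\bar g^2$. By the Cauchy--Schwarz inequality, its error is $\frac12\overline{|g/\bar g - 1|} \leq \sqrt{x} \leq \epsilon$.
\end{proof}

\paragraph{Paths that meet}
A constant error does not preserve the individual covariances used in Section~\ref{SEC:exact}, so the lower bound needs a different argument. It rests on the fact that if short paths from $i$ and $j$ often meet when they are sampled independently, then $i$ and $j$ are often the ends of one path.

Let $P_i$ be the alternating path of $(M,M')$ that starts at $i$, taken to be empty if $\delta_i = 0$. Fix an integer $L \geq 1$ and call a path {\em short} if it has at most $L$ nodes. Set
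\[
\tau_i(u) = \prob(P_i \text{ is short and contains } u).
\]
The proof below uses the cut-and-paste identity of Bar-Yossef, Jayram, Kumar and Sivakumar~\cite{bjks} from communication complexity.

\begin{lem}
\label{LEM:meet}
In any gadget, distinct terminals $i$ and $j$ satisfy
\[
\sum_{u \in V} \tau_i(u)\tau_j(u) \leq 18L^3\,\prob(i \conn j).
\]
\end{lem}

\begin{proof}
The {\em record} of a pair $(M,M')$ is the triple $(X_j,X_j',P_j)$. For any distributions $\mu$ and $\nu$ on configurations, let $\Gamma(\mu,\nu)$ be the law of the record when $M \sim \mu$ and $M' \sim \nu$ are independent. A given record $\gamma$ occurs exactly when each matching contains certain edges and covers or misses certain terminals. Its probability thus has the form $\mu(A_\gamma)\nu(B_\gamma)$.

For laws $p$ and $p'$, let $h(p,p')$ be the Euclidean distance between $\sqrt{p}$ and $\sqrt{p'}$. Recall that $h^2$ is at most twice the total variation distance. The cut-and-paste identity is
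\begin{equation}
\label{EQN:paste}
h(\Gamma(\mu,\mu),\Gamma(\nu,\nu)) = h(\Gamma(\mu,\nu),\Gamma(\nu,\mu)).
\end{equation}
It holds because the square of each side is $2 - 2\sum_\gamma \sqrt{\mu(A_\gamma)\mu(B_\gamma)\nu(A_\gamma)\nu(B_\gamma)}$.

Now draw $M$ and $M'$ from $\pi$ and explore from $i$. Reveal $X_i$, and then $X_i'$. If they differ, follow $P_i$, asking at each node for its edge in the appropriate matching, until a node is found to be uncovered. Run this for $L+2$ steps, idling if it finishes early. Each question concerns only one matching. So after $t$ steps the conditional law of the pair is a product $\mu_t \times \nu_t$, and each step changes at most one factor.

Let $m_t$ be the conditional probability of $i \conn j$ after $t$ steps. Off this event, exchanging the matchings along $P_j$ preserves all answers so far, and turns the record of $(M,M')$ into that of $(M',M)$. The exchange is an involution that preserves probability. Hence $\Gamma(\mu_t,\nu_t)$ and $\Gamma(\nu_t,\mu_t)$ are within total variation distance $m_t$, and (\ref{EQN:paste}) gives
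\[
h(\Gamma(\mu_t,\mu_t),\Gamma(\nu_t,\nu_t)) \leq \sqrt{2m_t}.
\]
Consider the larger of the distances from $\Gamma(\pi,\pi)$ to these two laws. It starts at $0$. At step $t$ one of the two laws is unchanged, so it grows by at most $\sqrt{2m_t}$. With $\mu = \mu_{L+2}$, it follows that
\begin{equation}
\label{EQN:chain}
h(\Gamma(\pi,\pi),\Gamma(\mu,\mu))^2 \leq 2(L+2)\sum_{t=1}^{L+2} m_t.
\end{equation}

If $P_i$ is short, it has been revealed completely. Any two configurations in the support of $\mu$ then agree at every node of $P_i$, so under $\Gamma(\mu,\mu)$ the path from $j$ avoids $P_i$. The left side of (\ref{EQN:chain}) is therefore at least the probability that a fresh path from $j$, drawn under $\Gamma(\pi,\pi)$, meets $P_i$.

Since $\mean m_t = \prob(i \conn j)$, the probability that $P_i$ is short and meets an independent copy of $P_j$ is at most $2(L+2)^2\prob(i \conn j)$. In that case they share at most $L$ nodes, and $2L(L+2)^2 \leq 18L^3$.
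\end{proof}

\begin{thm}
\label{THM:approx}
For every $K \geq 1$ there are $\epsilon > 0$ and $c > 0$ such that, for all even $n$, every $(n,n/2)$-gadget with at most $Kn$ nodes and error at most $\epsilon$ has at least $cn^{3/2}$ edges.
\end{thm}

\begin{proof}
Set $L = \lceil 16K \rceil$, $\theta = (36 \cdot 32^2 KL^3)^{-1}$ and $\epsilon = \theta/4$. Let $s = \#E/n$, which is at least $1/2$. The proof first finds $O(ns^2)$ pairs of terminals that account for a constant fraction of the paths. It then shows that near uniformity requires order $n^2$ such pairs.

The law of $(X,X')$ is within $2\epsilon$ of its law in an exact gadget, where on average $n/2$ terminals have $\delta_i \neq 0$. So the expected number of paths is at least $(n/2 - 2\epsilon n)/2 \geq n/8$. The paths are disjoint, so at most $Kn/L \leq n/16$ of them are not short. The expected number of short paths is thus at least $n/16$.

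For every node $u$, including the terminals, let $o(u)$ be a terminal $i$ that maximizes $\tau_i(u)$. Let $A_u$ consist of $o(u)$, of $o(u')$ for all neighbors $u'$ of $u$, and of $u$ itself if it is a terminal. Put
\[
b(u) = \sum_{i \in A_u \setminus \{o(u)\}} \tau_i(u).
\]
A node lies on at most one path, so $b(u) \leq 2$. Every path has an end $i$ such that $o$ is not identically $i$ on the path. The first node $u$ of $P_i$ with $o(u) \neq i$ has $i \in A_u \setminus \{o(u)\}$. Hence $\sum_u b(u) \geq n/16$.

Call a node {\em light} if its degree is at most $128s$. At most $n/64$ nodes are not light, so the sum of $b(u)$ over light nodes is at least $n/32$. Let $N$ be the set of unordered pairs of distinct terminals that lie together in $A_u$ for some light $u$. Then
\begin{equation}
\label{EQN:near}
\#N \leq Kn(128s+2)^2 \leq 132^2 Kns^2.
\end{equation}
Let $Y$ be the number of pairs $\{i,j\} \in N$ with $i \conn j$. Since $\tau_i(u)^2 \leq \tau_i(u)\tau_{o(u)}(u)$, the number $b(u)^2$ is at most the sum of $\tau_i(u)\tau_j(u)$ over ordered pairs of distinct elements of $A_u$. The Cauchy--Schwarz inequality and Lemma~\ref{LEM:meet} give
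\[
\frac{(n/32)^2}{Kn} \leq \sum_{u \text{ light}} b(u)^2
\leq 2\sum_{\{i,j\} \in N} \sum_u \tau_i(u)\tau_j(u) \leq 36L^3\,\mean Y.
\]
That is, $\mean Y \geq \theta n$.

The count $Y$ can be estimated from the terminals alone. Let $W = -\sum_{\{i,j\} \in N} \delta_i\delta_j$. Given the union, Lemma~\ref{LEM:switch} writes $W - Y$ as a linear combination of products of the signs of two distinct paths. Each coefficient has absolute value at most $4$, and the absolute values sum to at most $\#N$. So $\mean(W-Y)^2 \leq 4\#N$. Let $W^*$ be the point of $[0,n]$ nearest to $W$. As $0 \leq Y \leq n$,
\[
|\mean W^* - \mean Y| \leq 2\sqrt{\#N}.
\]

The same inequality holds for the same set $N$ in the exact gadget $K_{k,n}$. There the mean of $Y$ is $\#N/(2(n-1))$, which is at most $\sqrt{\#N}$. Also $W^*$ is a function of $(X,X')$, so its means in the two gadgets differ by at most $2\epsilon n$. Altogether
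\[
\theta n \leq 5\sqrt{\#N} + 2\epsilon n,
\]
and so $\#N \geq (\theta n/10)^2$. By (\ref{EQN:near}), $s \geq \theta\sqrt{n}/(1320\sqrt{K})$.
\end{proof}

\section{Consequences for the bipartite reductions}
\label{SEC:consequences}

A gadget has to serve every input graph, while a padding may be designed for a single one. The next theorem shows that this freedom does not help in the worst case, even for sparse inputs.

\begin{thm}
\label{THM:padding}
For every $k \geq 2$ there is a bipartite graph $G$ with unit weights and $O(k)$ nodes and edges such that, for either target, every padding $G' = (V',E')$ satisfies
\[
\#V' \cdot \#E' \geq 4 \cdot 10^{-7} k^3, \qquad \#E' \geq 4 \cdot 10^{-4} k^{3/2}.
\]
\end{thm}

\begin{proof}
Take a superconcentrator~\cite{valiant,pippenger} with $2k$ inputs and $2k$ outputs. This is an acyclic directed graph of size $O(k)$ in which any $r$ inputs can be joined to any $r$ outputs by $r$ node disjoint paths. No arc enters an input or leaves an output. Keep only $k$ of the inputs.

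Create a node $u^+ \in V_1$ for each $u$ that is not an output, and a node $u^- \in V_2$ for each $u$ that is not an input. Join $u^+$ to $u^-$ when both exist, and join $u^+$ to $v^-$ for each arc $(u,v)$. This is $G$. Let $T \subseteq V_2$ correspond to the outputs. For every $k$-subset $S$ of $T$, disjoint paths from the inputs to $T \setminus S$, together with the edges $u^+u^-$ off the paths, form a matching whose uncovered set is exactly $S$. Any such matching belongs to both target families.

Let $G'$ be a padding with weights $\lambda'$. Let $H$ consist of $T$, the new nodes, and the new edges among these nodes. Let $g(S)$ be the weight of the matchings of $H$ that cover exactly $S$ and the new nodes. The target is uniform, so there is a constant $Z > 0$ with
\[
\lambda'(M)\,g(S) = Z
\]
for every matching $M$ of $G$ whose uncovered set is a $k$-subset $S$ of $T$. In particular $g(S) > 0$ for all $S$. Counting colors then shows that $T$ lies on one side of $G'$, so $H$ is a $(2k,k)$-gadget. Moreover $\ell(S) := \ln \lambda'(M)$ depends only on $S$.

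It remains to undo the effect of $\ell$. Let $U \subseteq T$ have size $k-2$, and let $a,b,c,d$ be four other terminals. Write $Uab$ for $U \cup \{a,b\}$, and consider
\[
\ell(Uab) + \ell(Ucd), \qquad \ell(Uac) + \ell(Ubd), \qquad \ell(Uad) + \ell(Ubc).
\]
Take matchings of $G$ with uncovered sets $Uab$ and $Ucd$. Their alternating path from $a$ has even length, so it ends at $c$ or $d$. Exchanging along it shows that the first sum equals one of the other two. The same is true of each sum, so all three are equal.

It follows that $\ell(Qa) - \ell(Qc)$ is unchanged when one element of a $(k-1)$-set $Q \subseteq T \setminus \{a,c\}$ is replaced. So it is a number $D(a,c)$ that does not depend on $Q$. Choosing $Q$ to avoid three given terminals shows that $D(a,b) + D(b,c) = D(a,c)$. Thus $D(a,c) = t_a - t_c$ for some real numbers $t_i$, and $\ell(S) - \sum_{i \in S} t_i$ is constant. Multiplying the weights of the edges of $H$ at each terminal $i$ by $e^{t_i}$ makes $g$ constant. Now apply Theorem~\ref{THM:exact}.
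\end{proof}

On these graphs the paddings of~\cite{huberlaw} have $O(k)$ nodes and $O(k^2)$ edges. They therefore attain the least possible order of $\#V' \cdot \#E'$, and also the least possible order of $\#E'$ among paddings with $O(k)$ nodes.

Theorem~\ref{THM:sparse} does give a smaller reduction if randomness and error are allowed. Suppose $\#V_2 = 2\#V_1 = n$. This is the case that arises from all matchings of a balanced graph once the pendant edges are attached. Identify the terminals of the gadget with $V_2$ by a uniformly random bijection. The output distribution is then the target reweighted by $g/\bar g$. Its total variation distance from the target is at most the mean of $|g/\bar g - 1|$ under the target, where the distance is counted as $1$ if no perfect matching exists. Averaged over the bijection this is at most $2\epsilon$, and only $O(n^{3/2}/\epsilon)$ edges have been added.

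Two questions are not settled here. With no limit on the number of nodes, the least number of edges in an exact $(n,n/2)$-gadget is only shown to lie between the orders $n^{3/2}$ and $n^2$. Also, Theorem~\ref{THM:padding} concerns reductions that keep $G$ as a subgraph, as the two bipartite reductions of~\cite{huberlaw} do. It does not cover reductions that take $G$ apart and retain only a correspondence between edges.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{LEM:root}]
Number the terminals $1,\ldots,n$, and let $p_m(z) = \mean \prod_{i=1}^m (z - X_i)$. The $X_i$ are exchangeable, and they satisfy
\[
\sum_{i=1}^n (z - X_i) = nz - k, \qquad (z - X_i)^2 = (2z-1)(z - X_i) + z(1-z).
\]
Multiply the first identity by $\prod_{i \leq m}(z - X_i)$, take means, and use the second. For $1 \leq m < n$ this gives
\[
(n-m)\,p_{m+1}(z) = [nz - k - m(2z-1)]\,p_m(z) - mz(1-z)\,p_{m-1}(z).
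\]

The roots of $p_a$ are real by Lemma~\ref{LEM:real}, and they lie in $[0,1]$ because each $X_i$ is $0$ or $1$. Let $z \in [0,1]$, and suppose that $t := |z - k/n| \geq \rho_a/2$. Then $t \geq 12a/n$, $t^2 \geq 8a\sigma^2/n$, and $z(1-z) \leq \sigma^2 + t$.

The claim is that $|p_{m+1}(z)| \geq (t/2)|p_m(z)|$ for $0 \leq m < a$. This holds for $m = 0$, since $p_0 = 1$ and $|p_1(z)| = t$. For larger $m$, induction and the recurrence give
\[
n|p_{m+1}(z)| \geq \Big( nt - a - \frac{2a(\sigma^2 + t)}{t} \Big)|p_m(z)| \geq \frac{nt}{2}|p_m(z)|,
\]
because $3a \leq nt/4$ and $2a\sigma^2/t \leq nt/4$. Hence $p_a(z) \neq 0$, and all roots of $p_a$ lie within $\rho_a/2$ of $k/n$.

Let $x_j = \mean[X_1 \cdots X_j]$. Apply (R4) with $b_i = (-1)^i x_i$ and $c_j = x_j$. The two input polynomials are $p_a(z)$ and $(-1)^a p_a(-z)$, and expanding the product that defines $q_{\pi,\pi}$ shows that it is the output. Its largest root is therefore at most $(k/n + \rho_a/2) + (-k/n + \rho_a/2) = \rho_a$.
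\end{proof}

\begin{thebibliography}{99}

\bibitem{bbp}
J.~Baik, G.~Ben Arous, and S.~P\'ech\'e.
\newblock Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices.
\newblock {\em Ann. Probab.}, 33:1643--1697, 2005.

\bibitem{bjks}
Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar.
\newblock An information statistics approach to data stream and communication complexity.
\newblock {\em J. Comput. System Sci.}, 68:702--732, 2004.

\bibitem{bollobasmckay}
B.~Bollob\'as and B.~D. McKay.
\newblock The number of matchings in random regular graphs and bipartite graphs.
\newblock {\em J. Combin. Theory Ser. B}, 41:80--91, 1986.

\bibitem{cailiu}
J.-Y. Cai and T.~Liu.
\newblock Counting perfect matchings and the eight-vertex model.
\newblock arXiv:1904.10493, 2019.

\bibitem{dedieu}
J.-P. Dedieu.
\newblock Obreschkoff's theorem revisited: what convex sets are contained in the set of hyperbolic polynomials?
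\newblock {\em J. Pure Appl. Algebra}, 81:269--278, 1992.

\bibitem{fisher}
M.~E. Fisher.
\newblock On the dimer solution of planar Ising models.
\newblock {\em J. Math. Phys.}, 7:1776--1781, 1966.

\bibitem{friedlandlevy}
S.~Friedland and D.~Levy.
\newblock A polynomial-time approximation algorithm for the number of $k$-matchings in bipartite graphs.
\newblock arXiv preprint, 2006.

\bibitem{grochow}
J.~A. Grochow.
\newblock Monotone projection lower bounds from extended formulation lower bounds.
\newblock {\em Theory of Computing}, 13, 2017. arXiv:1510.08417.

\bibitem{gurvitss}
L.~Gurvits and A.~Samorodnitsky.
\newblock Bounds on the permanent and some applications.
\newblock arXiv:1408.0976, 2014.

\bibitem{heilmannlieb}
O.~J. Heilmann and E.~H. Lieb.
\newblock Theory of monomer-dimer systems.
\newblock {\em Comm. Math. Phys.}, 25:190--232, 1972.

\bibitem{huberlaw}
M.~L. Huber and J.~Law.
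\newblock Reducing the Ising model to matchings.
\newblock arXiv:0907.0477, 2009.

\bibitem{jsv}
M.~Jerrum, A.~Sinclair, and E.~Vigoda.
\newblock A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries.
\newblock {\em J. ACM}, 51:671--697, 2004.

\bibitem{kenyonwilson}
R.~W. Kenyon and D.~B. Wilson.
\newblock Boundary partitions in trees and dimers.
\newblock {\em Trans. Amer. Math. Soc.}, 363:1325--1364, 2011.

\bibitem{liebsokal}
E.~H. Lieb and A.~D. Sokal.
\newblock A general Lee--Yang theorem for one-component and multicomponent ferromagnets.
\newblock {\em Comm. Math. Phys.}, 80:153--179, 1981.

\bibitem{mss1}
A.~W. Marcus, D.~A. Spielman, and N.~Srivastava.
\newblock Interlacing families I: bipartite Ramanujan graphs of all degrees.
\newblock {\em Ann. of Math.}, 182:307--325, 2015.

\bibitem{mss2}
A.~W. Marcus, D.~A. Spielman, and N.~Srivastava.
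\newblock Finite free convolutions of polynomials.
\newblock arXiv:1504.00350v1, 2015.

\bibitem{mcquillan}
C.~McQuillan.
\newblock Approximating Holant problems by winding.
\newblock arXiv:1301.2880, 2013.

\bibitem{pippenger}
N.~Pippenger.
\newblock Superconcentrators.
\newblock {\em SIAM J. Comput.}, 6:298--304, 1977.

\bibitem{valiant}
L.~G. Valiant.
\newblock Graph-theoretic properties in computational complexity.
\newblock {\em J. Comput. System Sci.}, 13:278--285, 1976.

\bibitem{wagner}
D.~G. Wagner.
\newblock Multivariate stable polynomials: theory and applications.
\newblock {\em Bull. Amer. Math. Soc.}, 48:53--84, 2011. arXiv:0911.3569.

\bibitem{walsh}
J.~L. Walsh.
\newblock On the location of the roots of certain types of polynomials.
\newblock {\em Trans. Amer. Math. Soc.}, 24:163--180, 1922.

\end{thebibliography}

\end{document}
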